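# When Is a Finer Chessboard Better?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chessboard distribution on a finer grid cannot always reproduce the covariances of one on a coarser grid. For uniform marginals and grid sizes $n\ge4$ and $m=rn+s$, with $r\ge1$ and $0<s<n$, we show that size $m$ matches everything that size $n$ does, in all dimensions, exactly when $r$ reaches a threshold near $\sqrt{2s(n-s)/n}$. We locate the threshold at one of two consecutive integers, and deduce that the largest size that fails is $n^{3/2}/\sqrt2+O(n)$.

## 1 Introduction

A chessboard distribution of size $n$ is a copula whose density is constant on each cell of a regular grid with $n$ cells per axis. These distributions go back to Mackenzie (1994), and Ghosh and Henderson (2002) showed how to fit them to a covariance matrix by linear programming. In simulation they model random vectors for which only the marginals and the rank covariances are given. For continuous marginals this reduces to the case of uniform marginals, which is the case we treat.

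Our starting point is a later paper on chessboard distributions and replicated copulas, cited here as [RC]. It shows that chessboards match exactly the interior of the set of feasible covariance matrices, and that those of size $n$ stay away from the boundary by a relative margin of order at least $n^{-2}$. Its fitting procedure raises $n$ until the linear program succeeds. This suggests a question. *If a covariance matrix can be matched at size $n$, at which larger sizes is it sure to be matched again?*

Most work on rank covariances concerns the feasible set itself. Every correlation matrix is a rank correlation matrix in dimension $d\le9$ (Devroye and Letac 2015). This fails for $d\ge12$ (Wang, Wang and Wang 2019), and indeed for $d\ge10$ (Wang and Zhang 2026). For comparing two finite grids in all dimensions we know of only two earlier facts. Multiples of $n$ can replace $n$, by subdividing cells. Any larger size can replace size 2, because correlation matrices of fair signs are attainable with other symmetric marginals (see Hofert and Koike 2019).

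The answer turns out to depend on arithmetic. Throughout, $2\le n<m$ and

$$m=rn+s,\quad 0\le s<n,\qquad \tau=\sqrt{\frac{2s(n-s)}{n-1}}.$$

We show that size $m$ can replace size $n$ in every dimension if $r\ge\tau+1-s/n$ (Theorem 3), and that it cannot if $r\le\tau-\tau/n$ (Theorem 6). For $n\ge4$ this leaves at most one size undecided in each residue class, and it gives the asymptotics of the number of bad sizes and of the largest one (Theorem 7). For instance, every matrix matched at size 100 is matched at sizes 200 and 301 and at all sizes from 811 on, but some such matrix is missed at size 750. Our general counterexamples have dimension bounded by a fixed, very large, power of $n$.

Section 2 fixes notation and gives a three-dimensional example. Section 3 builds the finer chessboard from the coarser one. Section 4 shows that this construction is nearly optimal and derives the threshold. Section 5 shows that using replicated copulas on the finer grid hardly helps.

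## 2 Chessboard Distributions of Different Sizes

We center all marginals on $(-1,1]$, which multiplies every covariance by 4. Let $U$ be uniform on this interval, and let $D_n$ be uniform on the cell midpoints $\{(2j-1)/n-1:1\le j\le n\}$.

A *replicated copula* of size $n$ is the law of $X=V+Z/n$, where $V$ and $Z$ are independent random vectors, each $V_i$ is distributed as $D_n$, and each $Z_i$ is distributed as $U$. The law of $Z$ is the *base copula*. We obtain a chessboard when the components of $Z$ are independent.

Variances are fixed by the marginals, so we identify the covariance matrix $\Sigma^X$ of a vector $X$ with its off-diagonal part. Then

$$\Sigma^X=\Sigma^V+\Sigma^Z/n^2. \tag{1}$$

Hence the set $\Omega_n^d$ of matrices matched by $d$-dimensional chessboards of size $n$ is the set of all $\Sigma^V$. It is convex and contains 0.

**Definition 1** Size $m$ *dominates* size $n$ if $\Omega_n^d\subseteq\Omega_m^d$ for every $d$.

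In dimension 2 the sets $\Omega_n^d$ are increasing intervals. In dimension 3 they are already not nested.

**Example 1** Let $n=2k+1$ and let $J$ be uniform on $\{0,\dots,2k\}$. The classical triple

$$J_1=J,\qquad J_2=(J+k)\bmod n,\qquad J_3=3k-J_1-J_2$$

has uniform components and constant sum. Since $\operatorname{Var}D_n=(1-n^{-2})/3$, it yields $\Sigma\in\Omega_n^3$ with

$$\Sigma_{12}+\Sigma_{13}+\Sigma_{23}=-(1-n^{-2})/2.$$

If $m$ is even, a sum of three values of $D_m$ is an odd multiple of $1/m$. On $\Omega_m^3$ the same sum of covariances is therefore at least $-(1-2m^{-2})/2$. So $\Sigma\notin\Omega_m^3$ for even $m<\sqrt2\,n$. In particular, a common rank correlation of $-4/9$ can be matched at size 3 (after symmetrizing) but not at size 4.

Our main tool is the convex order. For bounded, mean-zero random variables, write $X\le_{cx}Y$ if $E\varphi(X)\le E\varphi(Y)$ for all convex $\varphi$. Put $S_X(t)=\int_{1-t}^1F_X^{-1}(u)\,du$. The following are equivalent (Strassen 1965; Shaked and Shanthikumar 2007, Section 3.A):

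- $X\le_{cx}Y$;
- $S_X\le S_Y$ on $[0,1]$;
- $X$ and $Y$ can be coupled so that $E[Y\mid X]=X$.

**Proposition 1** *If every component of a $d$-dimensional vector $L$ satisfies $L_i\le_{cx}D_m$, then $\Sigma^L\in\Omega_m^d$.*

**Proof:** Given $L$, draw $Y_1,\dots,Y_d$ independently, using for $Y_i$ the conditional law given $L_i$ from the coupling above. Each $Y_i$ is distributed as $D_m$, and $EY_iY_j=EL_iL_j$ for $i\ne j$. □

## 3 Constructing the Finer Chessboard

When $n$ does not divide $m$, the midpoints of the coarse grid cannot be spread onto the fine grid without bias. They must first be shrunk, and this loses covariance. We recover the loss by filling the coarse cells with a second copy of the chessboard. Adding a scaled independent copy is the replication device of [RC, Theorem 7], also used by Wang and Zhang (2026, Proposition 5.1). The task is to choose the two scales. Set

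$$\varepsilon=\frac{s(n-s)}{(n-1)m^2},\qquad \lambda=\frac1n-\frac1m .$$

**Proposition 2** *If $D_n$ and $U$ are independent, then $(1-\varepsilon)D_n+\lambda U\le_{cx}D_m$.*

**Proof:** Let $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$. We have $S_U(t)=t(1-t)$, and $S_{D_k}$ interpolates $S_U$ linearly between multiples of $1/k$. Thus

$$S_{D_k}(t)=t(1-t)-\psi(kt)/k^2. \tag{2}$$

Let $L=(1-\varepsilon)D_n+\lambda U$. Since $\varepsilon\le n/m$, we have $\lambda\le(1-\varepsilon)/n$, so the $n$ intervals that carry $L$ do not overlap. Therefore

$$S_L(t)=(1-\varepsilon)S_{D_n}(t)+\frac\lambda n\psi(nt)=t(1-t)-\varepsilon S_{D_n}(t)-\frac{\psi(nt)}{nm}.$$

By (2), it remains to prove that

$$\psi(mt)\le m^2\varepsilon\,S_{D_n}(t)+\frac mn\psi(nt),\qquad 0\le t\le1. \tag{3}$$

First let $t=j/n$. Then (3) reads

$$\psi(js/n)\le\frac{s(n-s)\,j(n-j)}{(n-1)n^2}.$$

Both sides are unchanged by $j\mapsto n-j$ and by $s\mapsto n-s$, and both vanish if $js=0$. So assume $1\le j,s\le n/2$. If $js\ge n$, the right side exceeds $1/4$. If $js<n$, the claim reduces to $(n-1)(n-js)\le(n-s)(n-j)$, and the right side of this exceeds the left by $n(j-1)(s-1)\ge0$.

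To pass to general $t$, let $w$ be real, $x=\{w\}$ and $p,q\ge0$. Then

$$\psi(w-p)\ge(1-x)(x-p),\qquad \psi(w+q)\ge x(1-x-q).$$

Indeed, each right side is either nonpositive, or the corresponding argument lies in the same unit interval as $w$ and the inequality is immediate. Multiplying by $q$ and $p$ respectively and adding gives

$$(p+q)\psi(w)\le q\,\psi(w-p)+p\,\psi(w+q)+pq. \tag{4}$$

For $t=(j+u)/n$ with $0\le u\le1$, take $w=mt$, $p=um/n$ and $q=(1-u)m/n$. We get

$$\psi(mt)\le(1-u)\psi\Big(\frac{mj}n\Big)+u\,\psi\Big(\frac{m(j+1)}n\Big)+\frac mn\psi(nt).$$

Since $S_{D_n}$ is linear on $[j/n,(j+1)/n]$, the case already proved gives (3). □

Given a chessboard of size $n$ with covariance matrix $\Sigma$, we can now sample one of size $m$.

1. Draw a cell midpoint $V$ from the given chessboard, and an independent full sample $X'$ from it.
2. Form $L=(1-\varepsilon)V+\lambda X'$.
3. Round $L$ to a midpoint of the finer grid as in Proposition 1, and return a uniform point of that cell.

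**Theorem 3** *For every $d$ we have $\big((1-\varepsilon)^2+\lambda^2\big)\Omega_n^d\subseteq\Omega_m^d$. In particular, $m$ dominates $n$ if $r\ge\tau+1-s/n$.*

**Proof:** In Step 2, $\Sigma^L=((1-\varepsilon)^2+\lambda^2)\Sigma$, and Propositions 1 and 2 place this matrix in $\Omega_m^d$. The condition on $r$ says that $(m-n)/n\ge\tau$, which is equivalent to $\lambda^2\ge2\varepsilon$. The factor is then at least 1. As $\Omega_m^d$ is convex and contains 0, it contains $\Sigma$. □

## 4 Loss of Modeling Power

We now show that no other construction does much better. In this section $n\ge4$. Rescale the two grids to have endpoints $\pm1$, by setting

$$G=\frac{D_n}{1-1/n},\qquad H=\frac{D_m}{1-1/m},\qquad \gamma=\frac{1-1/m}{1-1/n}\le\frac43 .$$

Note that $v=EG^2=(n+1)/(3(n-1))\ge1/3$. Let $G_1,G_2,\dots$ be independent copies of $G$. For $a\in\mathbb R^N$ write $L_a=\sum_ka_kG_k$, and let $|a|$ be the Euclidean norm.

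The plan is to find a matrix that forces any matching chessboard to behave like a mixture of the linear forms $L_a$, with $|a|^2$ measuring the covariance retained. We first bound $|a|^2$ by the upper tail of $L_a$. Fix $y$ with

$$\frac{n-1}{n+1}\le y\le1. \tag{5}$$

**Proposition 4** *For every $N$ and every $a\in\mathbb R^N$,*

$$|a|^2\le y^2+(1+y)\,n\,E(L_a-y)_+ +2n^{45}|a|^2\big(E(L_a-1)_+^2\big)^{1/2}.$$

The last term vanishes when $L_a\le1$. To control it we treat large and small coordinates separately, an idea familiar from Montgomery-Smith (1990).

**Proof:** By symmetry, and by appending a zero if needed, assume $N\ge2$ and $a_1\ge a_2\ge\dots\ge0$. Put $\xi=n^{45}(E(L_a-1)_+^2)^{1/2}$.

Let $u\in[0,1]^N$ satisfy $|u|^2\le10$. Define $\rho_k=1+u_kG_k/v$ if $u_k\le1/3$, and $\rho_k=n\,1\{G_k=1\}$ otherwise. In both cases

$$\rho_k\ge0,\qquad E\rho_k=1,\qquad E\rho_kG_k\ge u_k,\qquad E\rho_k^2\le n^{9u_k^2}.$$

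With $\rho=\prod_k\rho_k$, the Cauchy–Schwarz inequality gives $a\cdot u-1\le E\rho(L_a-1)\le\xi$.

Dividing $a$ by $1+\xi$ lowers $|a|^2$ by at most $2\xi|a|^2$ and does not increase $E(L_a-y)_+$. It therefore suffices to prove

$$|a|^2\le y^2+(1+y)\,n\,E(L_a-y)_+ \tag{6}$$

under the assumption that $a\cdot u\le1$ for all $u$ as above.

Put

$$W=\sum_{k\ge2}a_kG_k,\qquad b=\Big(\sum_{k\ge2}a_k^2\Big)^{1/2},\qquad p=\max(a_2,b/3),\qquad w=1-a_1\ge0.$$

If $b>0$, the choice $u=(1,a_2/p,\dots,a_N/p)$ gives $b^2\le pw$, and this is trivial if $b=0$. Since $p\le b$, it follows that $b\le1$. Thus

$$|a|^2\le a_1^2+pw,\qquad p\le\max(a_1,1/3). \tag{7}$$

We claim that $pG\le_{cx}W$. If $p=a_2$, this is Jensen's inequality. Suppose $p=b/3$. From $EG^4\le v\le3v^2$ we get $EW^4\le3(EW^2)^2$. Hölder's inequality then gives $E|W|\ge(EW^2/3)^{1/2}\ge b/3$. As $W$ is symmetric, $pG\le_{cx}\sigma E|W|\le_{cx}W$ for a fair sign $\sigma$, which proves the claim.

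Keeping only the event $G_1=1$, we obtain

$$nE(L_a-y)_+\ge E(a_1-y+W)_+\ge\Phi,\qquad\text{where }\Phi=E(a_1-y+pG)_+.$$

By (7), it is enough to show that $a_1^2+pw\le y^2+(1+y)\Phi$. Note that $y\ge3/5$, so $y^2>1/3$.

*Case $a_1\le y^2$.* Here $p\le y^2$, and $a_1^2+pw$ is a convex combination of $a_1$ and $p$. So it is at most $y^2$.

*Case $a_1\ge y$.* Let $h=a_1-y$. By symmetry of $G$,

$$\Phi=h+E(pG-h)_+\ge h+(p-h)_+/n.$$

Also $y^2+(1+y)h=a_1^2+hw$, and (5) gives $(1+y)/n\ge1-y\ge w$. Hence

$$y^2+(1+y)\Phi\ge a_1^2+hw+w(p-h)_+\ge a_1^2+pw.$$

*Case $y^2<a_1<y$.* Here $0\le p\le a_1$. Let $h=y-a_1$ and $\mu=E|G|$. Then $\mu=n/(2n-2)$ for even $n$ and $\mu=(n+1)/(2n)$ for odd $n$. We have $y(1+\mu)\ge1$, because $\mu=2/3$ when $n=4$, while $\mu\ge1/2$ and $y\ge2/3$ when $n\ge5$.

By symmetry, $\Phi=(E|pG-h|-h)/2\ge(p\mu-h)/2$. So it suffices that the affine function

$$f(x)=y^2+\tfrac12(1+y)(x\mu-h)-a_1^2-xw$$

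be nonnegative at $x=0$ and $x=a_1$. We have $f(0)=h\,(a_1-(1-y)/2)\ge0$, and

$$2f(a_1)=a_1\big((1+y)(1+\mu)-2\big)-y(1-y)\ge(1-y)\Big(\frac{a_1}y-y\Big)\ge0 .$$

This proves (6). □

Next we construct the matrix. That a low-rank covariance matrix forces a linear representation is the criterion of Wang, Wang and Wang (2019), and we use the projection argument for it given by Phillips (2026, Lemma 2.1). The device of duplicating coordinates and averaging, which removes the effect of the diagonal, appears in Wang and Zhang (2026, Proposition 4.1). Define

$$c_*=\gamma^2\big[y^2+(1+y)\,n\,E(H-y)_+\big].$$

**Proposition 5** *For $d=n^{1695}$ there is $\Sigma\in\Omega_n^d$ such that, if $0\le c\le1$ and $c\Sigma\in\Omega_m^d$, then $c<c_*+n^{-8}$.*

**Proof:** We make no effort to economize on the exponents. Let $\eta=n^{-112}$, $k=n/\eta$, $N=k^3$, $R=k^{13}$ and $K=k^2$, so that $d=RK$.

We first find an $R\times N$ matrix $B$, with rows $B_i$ and entries in the support of $G$, such that:

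(i) in each row, each value occurs at most $(1+\eta)N/n$ times;

(ii) for all $|a|\le2$, and for $\varphi(x)$ equal to any of $x^2$, $(x-y)_+$ and $(x-1)_+^2$,

$$\Big|\frac1R\sum_i\varphi(B_i\cdot a)-E\varphi(L_a)\Big|\le\eta .$$

Take the entries to be independent copies of $G$. Hoeffding's inequality says that an average of $M$ independent variables with values in $[0,\ell]$ exceeds its mean by $x$ with probability at most $e^{-2Mx^2/\ell^2}$, and likewise from below. So (i) fails with probability at most $k^{14}e^{-2k}$.

On the ball $|a|\le2$, the function $a\mapsto\varphi(B_i\cdot a)$ takes values in $[0,4N]$ and is $4N$-Lipschitz. It is thus enough to have error at most $\eta/2$ on an $\eta/(16N)$-net of the ball. Such a net needs at most $(1+64N/\eta)^N\le(65k^4)^{k^3}$ points. So (ii) fails with probability at most $6(65k^4)^{k^3}e^{-k^5/32}$. The two bounds sum to less than 1, and we fix a suitable $B$. By homogeneity, (ii) gives

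$$(v-\eta)|a|^2\le|Ba|^2/R\le(v+\eta)|a|^2\qquad\text{for all }a. \tag{8}$$

Index the $d$ coordinates by pairs $(i,l)$ with $i\le R$ and $l\le K$, and define a random vector as follows. With probability $1-\eta$, choose a uniform column $j$ and a fair sign $\sigma$, and give coordinate $(i,l)$ the value $\sigma B_{ij}$. With probability $\eta$, draw the coordinates independently from the laws that make every overall marginal that of $G$. These laws exist by (i), and they are symmetric. Distinct coordinates $(i,l)$ and $(i',l')$ then have covariance $(1-\eta)B_i\cdot B_{i'}/N$. Multiplying the vector by $1-1/n$ gives our matrix $\Sigma\in\Omega_n^d$.

Suppose that $c\Sigma\in\Omega_m^d$. Then there is a vector $Y$ whose components are distributed as $H$ and satisfy

$$EY_{il}Y_{i'l'}=\theta\,B_i\cdot B_{i'}/N\quad\text{for }(i,l)\ne(i',l'),\qquad \theta=c(1-\eta)/\gamma^2 .$$

Let $\bar Y_i=K^{-1}\sum_lY_{il}$. Then

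$$E\bar Y\bar Y^{\mathsf T}=\theta BB^{\mathsf T}/N+\Delta,$$

where $\Delta$ is diagonal with entries $(EH^2-EY_{i1}Y_{i2})/K\in[0,1/K]$.

Let $\Pi$ be the orthogonal projection onto the column space of $B$. Define a random vector $A\in\mathbb R^N$ by $BA=\Pi\bar Y$. Since $|\bar Y|^2\le R$, (8) shows that $A$ is well defined and that $|A|\le2$. Taking traces, and applying (8) to the coordinate vectors, we get

$$E|\bar Y-BA|^2=\operatorname{tr}((I-\Pi)\Delta)\le R\eta^2,\qquad E|BA|^2\ge\frac\theta N\operatorname{tr}(BB^{\mathsf T})\ge\theta R(v-\eta). \tag{9}$$

The second bound and (8) give

$$\gamma^2E|A|^2\ge c(1-\eta)\frac{v-\eta}{v+\eta}\ge c-7\eta. \tag{10}$$

Now $\bar Y_i\le1$, and $E(\bar Y_i-y)_+\le E(H-y)_+$ by convexity. Take the $G_j$ independent of $A$. The first bound in (9), together with (ii), gives

$$E(L_A-y)_+\le E(H-y)_++2\eta,\qquad E(L_A-1)_+^2\le2\eta .$$

Applying Proposition 4 conditionally on $A$, and then Jensen's inequality, we find

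$$\gamma^2E|A|^2\le c_*+\gamma^2\big(4n\eta+8n^{45}\sqrt{2\eta}\big).$$

With (10), this yields $c\le c_*+22n^{45}\sqrt\eta=c_*+22n^{-11}<c_*+n^{-8}$. □

It remains to choose $y$. Except when $m=n+1$, we use the upper $1/n$ quantile of $H$, which is the first place where the two grids are out of step.

**Theorem 6** *For each $n\ge4$ there are $d\le n^{1697}$ and a single matrix $\Sigma\in\Omega_n^d$ such that $\Sigma\notin\Omega_m^d$ for every $m>n$ with $r\le(1-1/n)\tau$.*

**Proof:** Fix such an $m$. The hypothesis is equivalent to

$$r^2n^2\le2(n-1)s(n-s). \tag{11}$$

It implies $r^2<2s$. Hence $m<n^2$, and either $s\ge r+1$ or $r=s=1$. In both cases we find $y$ satisfying (5) for which $c_*\le1-n^{-8}$.

Suppose $s\ge r+1$, and take $y=1-2r/(m-1)$. Then (5) holds, and

$$E(H-y)_+=\frac{r(r+1)}{m(m-1)}.$$

Write $P=m(n-1)$, $Q=rn$ and $t=n-s$. We have

$$P\gamma=P-t+Q,\qquad P\gamma y=P-t-Q,\qquad P\gamma\,nE(H-y)_+=Q(1+t/m).$$

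Therefore $P^2c_*=(P-t)^2+Q^2+2(P-t)Qt/m$, which rearranges to

$$m^2(n-1)^2(1-c_*)=\big[2(n-1)s(n-s)-r^2n^2\big]+\frac{(n-s)^2(rn-s)}m. \tag{12}$$

The bracket is nonnegative by (11), and the last term is at least $1/m$. So $1-c_*\ge m^{-3}n^{-2}\ge n^{-8}$.

Suppose $r=s=1$, and take $y=(n-1)/(n+1)$. Only the top value of $H$ exceeds $y$, so $E(H-y)_+=(1-y)/(n+1)$. Since $2n^3\ge(n+1)^3$ for $n\ge4$,

$$c_*=\frac{1-4n/(n+1)^3}{(1-n^{-2})^2}\le\frac{1-2n^{-2}}{(1-n^{-2})^2}\le1-n^{-4}.$$

In either case, Proposition 5 with $c=1$ gives a matrix that is matched at size $n$ but not at size $m$. There are fewer than $n^2$ values of $m$ to consider. Join the corresponding chessboard vectors as independent blocks, and let $\Sigma$ be the resulting covariance matrix. A subvector of a chessboard vector is a chessboard vector of the same size, so $\Sigma$ is missed at all these sizes. □

Theorems 3 and 6 combine to give our main result.

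**Theorem 7** *Let $n\ge4$ and $0<s<n$. There is an integer*

$$r^*(n,s)\in\big\{\lfloor(1-1/n)\tau\rfloor+1,\ \lfloor(1-1/n)\tau\rfloor+2\big\}$$

*such that, for $r\ge1$, size $rn+s$ dominates size $n$ if and only if $r\ge r^*(n,s)$. In particular, no size strictly between $n$ and $2n$ dominates $n$.*

*As $n\to\infty$, the largest $m$ that does not dominate $n$ is $n^{3/2}/\sqrt2+O(n)$, and the number of $m>n$ that do not dominate $n$ is*

$$\frac{\pi}{4\sqrt2}\,n^{3/2}+O(n).$$

**Proof:** The values of $r$ not covered by Theorems 3 and 6 lie in the open interval

$$\big((1-1/n)\tau,\ \tau+1-s/n\big).$$

If $s\ge2$, then $\tau\le\sqrt{2s}\le s$, so this interval has length at most 1. If $s=1$, then $\tau=\sqrt2$ and the interval lies inside $(1,3)$. In both cases it contains at most one integer. Dominance fails below the interval and holds above it, so the threshold exists and takes one of the stated values. Since $\tau\ge\sqrt2$ and $n\ge4$, we have $r^*\ge2$.

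Multiples of $n$ dominate $n$, and $r^*=\tau+O(1)$ uniformly in $n$ and $s$. The largest bad size is therefore $n\max_s\tau+O(n)=n^{3/2}/\sqrt2+O(n)$. The number of bad sizes is

$$\sum_{s=1}^{n-1}(r^*-1)=\sqrt{\frac2{n-1}}\,\sum_{s=1}^{n-1}\sqrt{s(n-s)}+O(n).$$

The sum on the right is $\pi n^2/8+O(n)$, by comparison with the area of a half disc. □

For $n\ge4$, and allowing the dimension to vary, refining a chessboard of size $n$

- can lose a matrix whenever the size is less than doubled,
- is safe once $m\ge(\tau+1)n$, which happens early if $m$ is close to a multiple of $n$, and
- can lose a matrix for a proportion tending to $\pi/4$ of the sizes between $n$ and $n^{3/2}/\sqrt2$.

So a failure of the linear program to match a matrix at one size does not rule out all smaller sizes, and bisection need not find the smallest one that works. We have not decided in general which of its two possible values $r^*$ takes, nor found the least dimension in which a given inclusion fails.

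## 5 Replicated Copulas With General Bases

By (1), a dependent base copula adds covariance within the cells. One might hope that this repairs the loss on the finer grid. It moves the bound of Theorem 6 by at most one value of $r$.

**Theorem 8** *Let $n\ge4$, and let $m>n$ satisfy $r\le(1-1/n)\tau-1$. Then the matrix $\Sigma$ of Theorem 6 is not matched by any replicated copula of size $m$, whatever its base.*

**Proof:** In (4) take $w=p=mt$ and $q=m(1-t)$, with $0\le t\le1$. This gives $\psi(mt)\le mt(1-t)$, so $(1-1/m)U\le_{cx}D_m$ by (2).

Suppose that $\Sigma=\Sigma^V+\Sigma^Z/m^2$, as in (1). Then $\Sigma^V\in\Omega_m^d$, and Proposition 1 shows that $(1-1/m)^2\Sigma^Z\in\Omega_m^d$. Put

$$c=\frac{(m-1)^2}{(m-1)^2+1}\ge1-\frac2{m^2}.$$

By convexity,

$$c\Sigma=c\,\Sigma^V+(1-c)(1-1/m)^2\Sigma^Z\in\Omega_m^d .$$

The hypothesis excludes $s=1$, so (12) applies. It also makes the bracket in (12) at least $(2r+1)n^2\ge3n^2$. Hence $c_*+n^{-8}\le1-3/m^2<c$. This contradicts Proposition 5 for the block of $\Sigma$ that belongs to $m$. □

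Chessboards are themselves replicated copulas, so Theorem 3 still applies. Both asymptotic formulas of Theorem 7 therefore remain valid when the finer grid may use an arbitrary base copula.

## References

[RC] Source paper on the modeling power of chessboard distributions and replicated copulas, continuing Ghosh and Henderson (2002). Theorem numbers cited as [RC] refer to that text.

Devroye, L., and G. Letac. 2015. Copulas with prescribed correlation matrix. In *Séminaire de Probabilités XLVII*, Lecture Notes in Mathematics 2137, 585–601. Springer.

Ghosh, S., and S. G. Henderson. 2002. Chessboard distributions and random vectors with specified marginals and covariance matrix. *Operations Research* 50:820–834.

Hofert, M., and T. Koike. 2019. Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin* 49. arXiv:1810.07126.

Mackenzie, G. R. 1994. *Approximately Maximum-Entropy Multivariate Distributions with Specified Marginals and Pairwise Correlations*. Ph.D. thesis, University of Oregon.

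Montgomery-Smith, S. J. 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109:517–522.

Phillips, C. 2026. Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.

Shaked, M., and J. G. Shanthikumar. 2007. *Stochastic Orders*. Springer.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

Wang, B., R. Wang, and Y. Wang. 2019. Compatible matrices of Spearman's rank correlation. *Statistics & Probability Letters* 151:67–72.

Wang, R., and Z. Zhang. 2026. The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
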